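# A Short Proof of the Greedy Guarantee for Cooperative Edge Caching under the Cluster-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Suto, Yang, Zhao and Shen proposed a greedy algorithm for placing coded content in user-centric clustered mobile networks. Their main theorem states that, in their delay model and under an explicit cluster-size condition, the algorithm obtains at least a fraction $1-1/e$ of the largest possible delay reduction. Their analysis assumes that the cluster size divides every file length. This paper gives a short, elementary proof that the algorithm is exactly optimal under these hypotheses. The proof consists of one summation by parts and one exchange of segments. It avoids the submodularity claim on which the original argument rests, and we show that this claim is false as stated. A separate argument establishes the $1-1/e$ guarantee for arbitrary file lengths, still under the cluster-size condition. An example shows that exact optimality can fail without divisibility.

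**Index Terms.** Mobile edge caching, content placement, greedy algorithm, exchange argument.

## 1 Introduction

When a user is served by a cluster of small base stations (SBSs), each SBS can store part of a file, and the cluster can supply more content without using the backhaul. The price is that some data travel over longer and slower radio links. Zhang *et al.* [1] modeled this tradeoff and proposed filling the caches one coded segment at a time, always choosing the segment that saves the most delay. Their main theorem is that this algorithm is $(1-1/e)$-optimal when the cluster is not too large relative to the backhaul delay. The precise requirement is condition (3) below, which we call the cluster-size condition.

The argument in [1] has two stages. Firstly, a four-part calculation, with subcases that track the last SBS a user contacts, is used to assert that the delay reduction is monotone and submodular [1, Proposition 3]. This stage assumes that the cluster size divides the file lengths, and also that files are long compared with the cluster size. Secondly, the classical theorem on submodular maximization [2] is applied. However, the calculation only compares successive segments of one file. Across different files the asserted inequality fails, so the guarantee needs a different proof.

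This paper gives a direct one. The delay is a square plus a linear term, so the difference between the delays of two placements is a signed sum of segment scores. These scores depend on a single scalar. When the cluster size divides the file lengths, the segments form two classes, and the ranking within each class is independent of that scalar. An exchange argument then shows that every greedy choice extends to an optimal placement.

Our contributions, all in the model of [1] and under the cluster-size condition, are the following.

1. If the cluster size divides every file length, as assumed in [1], the greedy algorithm is exactly optimal (Theorem 1). This implies the main theorem of [1]. The entire proof is in Sections 4, 5.1 and 5.2, and it does not require long files.
2. We prove the positivity and single-file parts of [1, Proposition 3], and disprove its general statement (Proposition 1).
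3. As a supplement, we prove the $1-1/e$ guarantee without the divisibility assumption (Theorem 2).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 expresses delay differences through scores, which Section 5 uses to analyze the algorithm. Section 6 gives two examples, and Section 7 concludes.

## 2 Literature Review

The relevant analyses of greedy allocation fall into two groups, according to whether they establish an approximation ratio or exact optimality.

In the first group, Nemhauser, Wolsey and Fisher [2] proved the $1-1/e$ bound for monotone submodular maximization under a cardinality constraint. Shanmugam *et al.* [3] and Sun *et al.* [4] applied submodularity to delay minimization with cooperating caches. The closest work, [1], takes the same route. Das and Kempe [5] and Bian *et al.* [6] showed that the greedy recursion of [2] remains useful when submodularity holds only approximately. Our supplementary Theorem 2 uses that recursion and that idea.

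In the second group, adding one unit at a time is known to be optimal for separable concave returns; see Fox [7]. Federgruen and Groenevelt [8] and Yüceer [9] treated classes of nonseparable objectives. Exchanging one unit of an optimal solution for the greedy choice is the standard method in this area, and we borrow it. The second case of our exchange is related to a principle from economics: concavity and complementarity make optimal demands grow with the budget; see Quah [10].

The model, the algorithm, the bandwidth formula, the cluster-size condition and the distinction between two kinds of segments are all due to [1]. What we add is the score representation and the observation that it permits an exact exchange. We are not aware of a later proof or correction of the guarantee in [1]. Our proofs invoke no theorem from the works above.

## 3 System Model and Formulation

### 3.1 Cooperative Content Caching

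There are $F$ files. File $f$ has request probability $q_f>0$, where $\sum_f q_f=1$, and is decoded from $s_f$ coded segments of $L$ bits each. Write $w_f=q_f/s_f$, $\bar S=\sum_f q_fs_f$ and $z^+=\max(z,0)$.

A *placement* stores $c_f\in\{0,\dots,s_f\}$ segments of file $f$ at every SBS. We identify it with the set of segments
$$\mathcal C=\{(f,i):1\le f\le F,\ 1\le i\le c_f\},$$
and write $\mathcal C+p$ and $\mathcal C-p$ for adding and removing a segment $p$. A placement is *feasible* if $|\mathcal C|\le C$, where the cache size $C$ is an integer with $1\le C\le\sum_f s_f$.

A user downloads from its $K$ nearest SBSs in order of distance. Whatever is still missing comes over the backhaul through the nearest SBS. The fractions of file $f$ obtained from the $k$th SBS, for $1\le k\le K$, and from the backhaul are
$$P_{k,f}=\frac{\min\{c_f,\ (s_f-(k-1)c_f)^+\}}{s_f},\qquad P_{K+1,f}=\frac{(s_f-Kc_f)^+}{s_f}.\tag{1}$$
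The *group loads* $\Omega_k=\sum_f q_fP_{k,f}$, for $1\le k\le K+1$, are nonnegative and sum to one.

### 3.2 Problem Formulation

Group $k$ receives a share $\phi_k\ge0$ of the bandwidth $W$, where $\sum_k\phi_k\le1$. As in [1], the spectrum efficiencies of the groups are constants satisfying
$$\tau_{K+1}=\tau_1>\tau_2>\dots>\tau_K>0.$$
Let $B>0$ be the mean backhaul delay, denoted $\bar D_{\rm BH}$ in [1]. The problem is to choose a feasible placement and bandwidth shares that minimize
$$\bar D=\frac{\bar SL}{W}\sum_{k=1}^{K+1}\frac{\Omega_k^2}{\tau_k\phi_k}+B\,\Omega_{K+1}.\tag{2}$$
Terms with $\Omega_k=0$ are omitted, and $\bar D=\infty$ if some $\Omega_k>0=\phi_k$. In [1], Eq. (2) comes from an approximation of the transmission rates, and the guarantee concerns this objective. We take it as the definition of delay.

The *cluster-size condition* is
$$\frac{2\bar SL}{W\sqrt{\tau_K}}\left(\frac1{\sqrt{\tau_K}}-\frac1{\sqrt{\tau_1}}\right)\le B.\tag{3}$$

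Let $D(\mathcal C)$ be the minimum of (2) over the bandwidth shares. For $c_h<s_h$, the marginal gain of file $h$ is
$$V(\mathcal C,h)=D(\mathcal C)-D\big(\mathcal C+(h,c_h+1)\big).$$

**Algorithm 1** ([1]). Start with $\mathcal C=\emptyset$. Repeat $C$ times: among the files with $c_h<s_h$, choose one that maximizes $V(\mathcal C,h)$, and add its next segment. Ties may be broken arbitrarily.

The algorithm evaluates at most $FC$ marginal gains. Let $\mathcal G$ be its output, and let $\mathcal O$ be an optimal feasible placement. The guarantee to be proved is
$$D(\emptyset)-D(\mathcal G)\ \ge\ (1-1/e)\,\big[D(\emptyset)-D(\mathcal O)\big].\tag{4}$$

## 4 Average Delay Analysis

In this section we eliminate the bandwidth shares, and then write delay differences as sums over segments.

### 4.1 Bandwidth Allocation

Define
$$a_k=\sqrt{\frac{2\bar SL}{W\tau_k}},\qquad x(\mathcal C)=\sum_{k=1}^{K+1}a_k\Omega_k.$$
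Then $a_{K+1}=a_1<\dots<a_K$, every placement has $x(\mathcal C)\in[a_1,a_K]$, and condition (3) reads
$$a_K(a_K-a_1)\le B.$$
By the Cauchy–Schwarz inequality, $\sum_k(a_k\Omega_k)^2/\phi_k\ge x^2$, with equality at $\phi_k=a_k\Omega_k/x$. Hence
$$D(\mathcal C)=\tfrac12x(\mathcal C)^2+B\,\Omega_{K+1}(\mathcal C).\tag{5}$$

### 4.2 Segment Scores

Both $x$ and $\Omega_{K+1}$ are sums of terms that each depend on one file. Therefore, adding a segment $p$ changes $x$ by some $\delta_p$ and lowers $\Omega_{K+1}$ by some $\mu_p$, and these numbers depend only on $p$. Define the *score* of $p$ at level $t$ by
$$\ell_t(p)=B\mu_p-t\delta_p.$$
It is the amount by which $p$ lowers $tx+B\Omega_{K+1}$.

**Lemma 1.** Assume (3).

(a) For any placements $\mathcal C$ and $\mathcal C'$, the level $t=\frac12[x(\mathcal C)+x(\mathcal C')]$ lies in $[a_1,a_K]$, and
$$D(\mathcal C)-D(\mathcal C')=\sum_{p\in\mathcal C'\setminus\mathcal C}\ell_t(p)-\sum_{p\in\mathcal C\setminus\mathcal C'}\ell_t(p).$$

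(b) For $0\le t\le a_K$ and every file $f$,
$$\ell_t(f,1)\ge\ell_t(f,2)\ge\dots\ge\ell_t(f,s_f)\ge0,$$
and all these scores are positive if $t>0$.

In particular, adding a segment always strictly lowers $D$.

*Proof.* Part (a) follows from (5) and the identity $\frac12x^2-\frac12x'^2=\frac{x+x'}2(x-x')$.

For (b), let $T_k=\sum_f w_f(s_f-kc_f)^+$ be the fraction of traffic not supplied by the first $k$ caches. Then $T_0=1$, $\Omega_k=T_{k-1}-T_k$ for $k\le K$, and $\Omega_{K+1}=T_K$. Summation by parts gives
$$tx+B\Omega_{K+1}=ta_1+\sum_{k=1}^{K-1}t(a_{k+1}-a_k)\,T_k+\big[B-t(a_K-a_1)\big]T_K.\tag{6}$$
Every $T_k$ has a nonnegative coefficient; for $T_K$ this follows from (3). Segment $(f,i)$ lowers $T_k$ by
$$w_f\min\{k,\ (s_f-k(i-1))^+\},$$
which is nonnegative and nonincreasing in $i$. This proves the inequalities. Finally, the segment lowers $T_1$ by $w_f>0$, and the coefficient of $T_1$ is positive when $t>0$. (For $K=1$ that coefficient is $B$.) ∎

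## 5 Content Placement with Optimal Bandwidth Allocation

### 5.1 Two Classes of Segments

Suppose that $K$ divides every $s_f$, as in [1, Section 5.1]. Each segment $p=(f,i)$ belongs to one of two classes.

**Class 1: $i\le s_f/K$.** The segment moves load $w_f$ from the backhaul to each of the $K$ caches. With $\alpha=\sum_{k=1}^K(a_k-a_1)$, we have
$$\delta_p=w_f\alpha\ge0,\qquad \ell_t(p)=w_f(KB-t\alpha).$$

**Class 2: $i\ge s_f/K+1$.** The file already needs no backhaul, so $\mu_p=0$ and $\ell_t(p)=-t\delta_p$. Lemma 1(b) then gives $\delta_p<0$.

Thus the two classes move $x$ in opposite directions. Within either class, the ratio of two scores is independent of $t\in[a_1,a_K]$. As the scores are positive, *their order within a class is the same at every such level*.

### 5.2 Optimality of the Greedy Algorithm

**Theorem 1.** Assume (3), and suppose that $K$ divides every $s_f$. Then Algorithm 1 returns a feasible placement of minimum delay. In particular, (4) holds, even with $1$ in place of $1-1/e$.

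*Proof.* By Lemma 1, every optimal placement has exactly $C$ segments. It therefore suffices to show that the current greedy placement $\mathcal C$ is always contained in some optimal placement $\mathcal O$. This is true for $\mathcal C=\emptyset$.

Suppose that $\mathcal C\subsetneq\mathcal O$, and let $g$ be the next greedy segment. If $g\in\mathcal O$, there is nothing to prove, so assume $g\notin\mathcal O$. Put $\mathcal R=\mathcal O\setminus\mathcal C$. Choose $r\in\mathcal R$, from the class of $g$ if possible. Let $p$ and $p'$ be the first and last segments in $\mathcal R$ of the file containing $r$.

This file is not the file of $g$, because $g\notin\mathcal O$. Hence $\mathcal O'=\mathcal O-p'+g$ is a feasible placement containing $\mathcal C+g$. Also, $\mathcal C+p$ is a placement. Set
$$t=x(\mathcal C)+\tfrac12(\delta_g+\delta_p),\qquad t'=x(\mathcal O)+\tfrac12(\delta_g-\delta_{p'}).$$
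By Lemma 1(a), both levels lie in $[a_1,a_K]$, and
$$\ell_t(g)-\ell_t(p)=D(\mathcal C+p)-D(\mathcal C+g)\ge0,\tag{7}$$
$$\ell_{t'}(g)-\ell_{t'}(p')=D(\mathcal O)-D(\mathcal O').\tag{8}$$
The inequality in (7) is the greedy rule. We show that (8) is nonnegative as well.

*Case 1: $r$ and $g$ are in the same class.* By (7) and Lemma 1(b), $\ell_t(g)\ge\ell_t(p)\ge\ell_t(r)$. The order of $g$ and $r$ is the same at level $t'$, so
$$\ell_{t'}(g)\ge\ell_{t'}(r)\ge\ell_{t'}(p').$$

*Case 2: all of $\mathcal R$ is in the class opposite to $g$.* Since $x(\mathcal O)-x(\mathcal C)=\sum_{j\in\mathcal R}\delta_j$, we have
$$2(t'-t)=\sum_{j\in\mathcal R-p}\delta_j+\sum_{j\in\mathcal R-p'}\delta_j.$$
Every term comes from the class of $p$. Therefore $(t'-t)\delta_g\le0\le(t'-t)\delta_p$. By the definition of the scores, (7) and Lemma 1(b),
$$\ell_{t'}(g)\ge\ell_t(g)\ge\ell_t(p)\ge\ell_{t'}(p)\ge\ell_{t'}(p').$$

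In both cases $\mathcal O'$ is optimal, which completes the induction. ∎

*Remark.* The main theorem of [1] is now proved. The rest of this section examines the original submodularity claim and removes the divisibility assumption from (4).

### 5.3 Submodular Property Analysis

Proposition 3 of [1] asserts that, under (3), $V(\mathcal C,h)\ge V(\mathcal C',h)>0$ for all feasible $\mathcal C\subseteq\mathcal C'$ with $c'_h<s_h$. The following result confirms the positivity and the single-file case, and refutes the general inequality.

**Proposition 1.** Assume (3).

(a) Every marginal gain $V(\mathcal C,h)$ is positive, and it does not increase when $c_h$ alone is increased.

(b) Suppose that $K\ge2$ divides every file length. Let $f\ne h$ satisfy $c_f<s_f/K$ and $s_h/K\le c_h<s_h$. Then adding a segment of file $f$ strictly increases the marginal gain of file $h$.

*Proof.* Positivity is contained in Lemma 1. Let $g=(h,c_h+1)$. If file $h$ has a further segment $g'=(h,c_h+2)$, put $t=x(\mathcal C+g)$. Lemma 1 gives
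$$V(\mathcal C,h)=\ell_t(g)+\tfrac12\delta_g^2\ \ge\ \ell_t(g')-\tfrac12\delta_{g'}^2=V(\mathcal C+g,h),$$
which proves (a).

For (b), let $p=(f,c_f+1)$. By Lemma 1(a),
$$V(\mathcal C+p,h)-V(\mathcal C,h)=-\delta_p\delta_g.$$
Here $\delta_p=w_f\alpha>0$ and $\delta_g<0$, so the difference is positive. ∎

*Remark.* Take $c_h=s_h/K$ and leave all other files uncached. Every placement involved in (b) is then feasible as soon as $C\ge s_h/K+2$, so the failure also occurs for arbitrarily long files. Physically, a Class 1 segment shifts traffic onto slower links. Bandwidth becomes scarcer, and a Class 2 segment, which saves bandwidth, becomes more valuable.

### 5.4 Arbitrary File Lengths

If $K$ does not divide $s_f$, one segment of file $f$ falls between the two classes. Exact optimality can then fail (Section 6), but the original constant still holds.

**Theorem 2.** Assume (3). For arbitrary positive integers $s_f$, Algorithm 1 satisfies (4).

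*Proof.* Fix an optimal placement $\mathcal O$. Consider a greedy step that starts from $\mathcal C$ and gains $G$. We will show that
$$D(\mathcal C)-D(\mathcal O)\le(C+\tfrac12)\,G.\tag{9}$$
Each step then multiplies the gap to the optimum by at most $\frac{2C-1}{2C+1}$. This factor is at most $e^{-1/C}$, because $\ln\frac{1+z}{1-z}\ge2z$ for $z=\frac1{2C}$. After $C$ steps we obtain (4).

Write $x=x(\mathcal C)$ and $\mathcal R=\mathcal O\setminus\mathcal C$. Below, $f$ ranges over the files that meet $\mathcal R$. Let $p_f$ be the first segment of $f$ in $\mathcal R$, and put $\epsilon_f=\delta_{p_f}$. Let $d_f$ be the sum of $\delta_p$ over the segments of $f$ in $\mathcal R$, and put $d=\sum_f d_f$. By Lemma 1, each of those segments satisfies $\ell_{x+\epsilon_f/2}(p)\le V(\mathcal C,f)\le G$. Hence
$$D(\mathcal C)-D(\mathcal O)\le D(\mathcal C)-D(\mathcal C\cup\mathcal O)=\sum_{p\in\mathcal R}\ell_{x+d/2}(p)\le|\mathcal R|\,G+E,\tag{10}$$
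where $2E=\sum_f\epsilon_fd_f-d^2$.

Put $u=\max_f\epsilon_f^+$ and $v=\max_f(-\epsilon_f)^+$. Since $x+\epsilon_f\in[a_1,a_K]$, we have $u\le a_K-x$ and $v\le x$. Moreover,
$$V(\mathcal C,f)=\ell_{a_K}(p_f)+\epsilon_f\big(a_K-x-\tfrac12\epsilon_f\big)=\ell_0(p_f)-\epsilon_f\big(x+\tfrac12\epsilon_f\big).$$
Both scores here are nonnegative, so
$$G\ge u(a_K-x)-\tfrac12u^2\ge\tfrac12u^2,\qquad G\ge vx-\tfrac12v^2\ge\tfrac12v^2.\tag{11}$$
Note also that file $f$ contributes at least $q_fa_1$ to $x$ in any placement, with equality when it is uncached. Thus $c_f=0$ implies $\epsilon_f\ge0$ and $d_f\ge0$.

*Case 1: $\mathcal C\cap\mathcal O=\emptyset$.* Every file meeting $\mathcal R$ has $c_f=0$. Hence $2E\le ud-d^2\le u^2/4\le G/2$, and (10) gives (9).

*Case 2: $\mathcal C\cap\mathcal O\ne\emptyset$.* Now $|\mathcal R|\le C-1$, so it suffices to prove $2E\le3G$. Let $\mathcal C_+$ be obtained from $\mathcal C$ by adding the segments in $\mathcal R$ of all files with $\epsilon_f>0$ and $d_f>0$. Define $\mathcal C_-$ in the same way from the files with $\epsilon_f<0$ and $d_f<0$. Write $x(\mathcal C_+)=x+d_+$ and $x(\mathcal C_-)=x-d_-$. Then
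$$2E\le ud_++vd_-,\qquad d_-\le x.$$

We claim that $d_+\le a_K-x-v$. For $v=0$, this says $x(\mathcal C_+)\le a_K$. Otherwise, choose $h$ with $\epsilon_h=-v$. Then $c_h\ge1$, and $p_h$ can be added to $\mathcal C_+$. By (1), doing so at most doubles each $P_{k,h}$. It therefore at most doubles
$$a_K-x(\mathcal C_+)=\sum_{k=1}^{K+1}(a_K-a_k)\,\Omega_k(\mathcal C_+).$$
This quantity increases by exactly $v$. Hence $v\le a_K-x-d_+$, as claimed.

Combining these bounds with (11) gives
$$2E\le u(a_K-x)-uv+vx\le2G+\tfrac12(u-v)^2\le3G,$$
where the last step uses $(u-v)^2\le\max(u^2,v^2)\le2G$. ∎

## 6 Numerical Examples

Both examples use $K=2$, $C=3$, $\bar SL/W=1/2$, $\tau_1=1$, $\tau_2=1/4$ and $B=2$. Condition (3) holds, and
$$D=\tfrac12(1+\Omega_2)^2+2\Omega_3.$$
Placements are written as vectors $(c_1,\dots,c_F)$.

### 6.1 Failure of Submodularity

Take two files with $q_1=q_2=1/2$ and $s_1=s_2=2$. Then
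$$D(1,0)=\tfrac{57}{32},\qquad D(2,0)=\tfrac{48}{32},\qquad D(1,1)=\tfrac{36}{32},\qquad D(2,1)=\tfrac{25}{32}.$$
The second segment of file 1 gains $9/32$ at $(1,0)$, but gains $11/32$ at the larger placement $(1,1)$. This is an explicit counterexample to [1, Proposition 3].

### 6.2 Impact of Divisibility

Take popularities $(0.58,0.25,0.17)$ and lengths $(2,2,1)$. The table lists the delay after each possible addition, rounded to three decimals. The greedy choice is in bold.

| Current placement | Add to file 1 | Add to file 2 | Add to file 3 |
|---|---|---|---|
| $(0,0,0)$ | **1.672** | 2.133 | 2.160 |
| $(1,0,0)$ | 1.340 | 1.341 | **1.332** |
| $(1,0,1)$ | **1.000** | 1.001 | complete |

The algorithm returns $(2,0,1)$ with delay $1$, whereas $D(2,1,0)=0.9728125$. Thus the exact optimality in Theorem 1 does not extend to all file lengths.

## 7 Conclusions and Future Work

We have given an elementary proof of the greedy guarantee of [1], in its delay model and under its cluster-size condition. When the cluster size divides the file lengths, a summation by parts and an exchange show that the algorithm is exactly optimal, although the delay reduction is in general not submodular. For arbitrary file lengths, the factor $1-1/e$ remains valid. We leave open the best constant for arbitrary lengths, and the performance of the algorithm when the cluster-size condition fails.
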